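\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bM}{\mathsf{M}}
\newcommand{\fnn}{\texttt{FlyNN}}
\newcommand{\knnc}{$k$\texttt{NNC}}
\newcommand{\yf}{\hat y_{\mathrm{FlyNN}}}
\newcommand{\yk}{\hat y_{k\mathrm{NNC}}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Nearest Neighbor Agreement\\ for the Fruit-Fly Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \fnn{} classifier stores each class in a Bloom filter modeled on the olfactory circuit of the fruit-fly. Ram and Sinha showed that a permutation invariant test point that is close to its training neighbors gets the same label from \fnn{} and from the $k$-nearest neighbor classifier, except with probability $O(\rho n/m)+e^{-\Omega(\rho)}$. Here $n$ is the training set size, $m$ the hash length and $\rho$ the number of active bits. We prove this theorem with one union bound and no concentration inequality, and improve the bound to $\rho n/m$, which is optimal up to a constant factor. The proof shows that the closeness hypothesis itself has probability at most $\rho n/m$. We also give (i)~a second short proof, which retains what the original argument says about individual test points, and (ii)~an example showing that the theorem becomes false if the probability is conditioned on its hypothesis.
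\end{abstract}

\section{Introduction}

The fruit-fly represents an odor by a small set of active cells in a much larger population. This mechanism has been formalized as a locality sensitive hash, \texttt{FlyHash} \citep{dsn17}, and as a novelty detector, the Fly Bloom Filter \citep{dssn18}. Keeping one filter for each class gives a classifier \citep{sr21}, which \citet{rs22} call \fnn{} and use for federated learning. Their main theorem (Theorem~3 there) connects \fnn{} to the $k$-nearest neighbor classifier (\knnc).

The original proof compares the novelty scores of the two classes. It imports four results of \citet{dssn18} and derives two further lemmas on the expectation and concentration of the scores. It then applies Markov's inequality over the test point and two Chernoff bounds over the hash.

Our proof looks at a single hash unit, the one that responds most strongly to the test point. By symmetry, this unit is uniformly distributed, so it fires on a given training point with probability $\rho/m$. But it must fire on every training point close to the test point. A union bound finishes the proof. This note contains three results:
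\begin{itemize}
\item We prove the agreement theorem from the definitions, under its original hypotheses, with failure probability $\rho n/m$ (Theorem~\ref{th:main}).
\item The original argument also yields a guarantee for individual test points, and a bound that counts only the competing class. We recover both with a brief direct computation (Theorem~\ref{th:point}). This gives a second proof, which does not rely on the hypothesis being rare.
\item We show that the order $\rho n/m$ is optimal, and that the natural stronger readings of the theorem are false (Proposition~\ref{pr:example}).
\end{itemize}
We describe the classifier and state the theorem in \S\ref{sec:flynn}, and examine its scope in \S\ref{sec:scope}. Earlier work is discussed in \S\ref{sec:related} and limitations in \S\ref{sec:limit}. Appendix~\ref{app:main} is the entire proof of the main theorem. Appendix~\ref{app:scope} proves the other results.

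\section{The \fnn{} Classifier}\label{sec:flynn}

Let $S$ be a fixed training set of $n$ labeled points in $\R^d$, and let $S^l$ consist of the points with label $l\in\{0,1\}$. All distances are in $\ell_\infty$. Given a test point $\bx$ and $k\le n$, order $S$ by distance from $\bx$, breaking ties arbitrarily. The \knnc{} prediction $\yk$ is a most frequent label among the first $k$ points.

Let $\Theta$ be the set of vectors in $\{0,1\}^d$ with exactly $s$ ones, and let $Q$ be the uniform distribution on $\Theta$. The lifting matrix $\bM$ has rows $\theta_1,\dots,\theta_m$ drawn i.i.d.\ from $Q$, independently of the data. Fix an integer $0<\rho<m$ and write $p=\rho/m$.

\subsection{Training and Inference}

The hash $h(\bz)\in\{0,1\}^m$ of a point $\bz$ has two forms. The \emph{winner-take-all} form marks the $\rho$ largest entries of $\bM\bz$, with ties broken by index. The \emph{threshold} form, which is the one analyzed by \citet{dssn18} and \citet{rs22}, uses the fractiles
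\[
\tau_{\bz}(f)=\max\{v: Q(\theta^\top\bz\ge v)\ge f\},\qquad 0<f<1.
\]
Thus $\tau_{\bz}(f)$ is the $\lceil f|\Theta|\rceil$-th largest of the numbers $\theta^\top\bz$, $\theta\in\Theta$. In this form $h(\bz)[j]=1$ exactly when $\theta_j$ lies in the \emph{firing set}
\[
F(\bz)=\{\theta\in\Theta:\theta^\top\bz\ge\tau_{\bz}(p)\}.
\]
\citet{rs22} assume throughout their analysis that fractiles are exact, meaning $Q(\theta^\top\bz\ge\tau_{\bz}(f))=f$. We need only the case $f=p$:
\begin{equation}\label{eq:exact}
Q(F(\bz))=p .
\end{equation}

\paragraph{Training.} The filter $\bw_l$ of class $l$ starts as the all-ones vector. For each $\bz\in S^l$, the entries marked by $h(\bz)$ are multiplied by a decay rate $\gamma\in[0,1)$. The original theorem takes $\gamma=0$.

\paragraph{Inference.} The prediction $\yf$ is a label $l$ minimizing the novelty score $\bw_l^\top h(\bx)$. Ties are broken by a fixed order on the labels or by a coin flip.

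\subsection{Analysis of \fnn}

\begin{defi}
The \emph{margin} $\eta$ is the least distance between a point of $S^0$ and a point of $S^1$. The \emph{gap} of $\bx$ is $\Delta_{\bx}=\frac12\bigl(\tau_{\bx}(p/2)-\tau_{\bx}(p)\bigr)\ge0$. A random point is \emph{permutation invariant} if no permutation of its coordinates changes its distribution.
\end{defi}

Let $\bx_*$ be the $\lceil(k+1)/2\rceil$-th nearest neighbor of a permutation invariant test point $\bx$. The theorem of \citet{rs22} asserts that $\|\bx-\bx_*\|_\infty\le\min\{\eta/2,O(1/s)\}$ implies $\yf=\yk$, except with probability $O(\rho n/m)+e^{-\Omega(\rho)}$. Their proof makes two points precise. The radius $O(1/s)$ is $\Delta_{\bx}/s$, so the hypothesis is the event
\[
H=\bigl\{\|\bx-\bx_*\|_\infty\le\min\{\eta/2,\ \Delta_{\bx}/s\}\bigr\}.
\]
Also, the probability is over both $\bx$ and $\bM$, with no conditioning on $H$, since Markov's inequality is applied under the permutation invariant law of $\bx$. The theorem is therefore the statement
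\begin{equation}\label{eq:rs}
\Pr\bigl(H\text{ and }\yf\ne\yk\bigr)\le O(\rho n/m)+e^{-\Omega(\rho)} .
\end{equation}
Proposition~\ref{pr:example} shows that it fails if $\Delta_{\bx}$ is replaced by an absolute constant, or if we condition on $H$. We prove the following strengthening of \eqref{eq:rs}.

\begin{theorem}[Agreement with \knnc]\label{th:main}
Let the $n$ training points satisfy \eqref{eq:exact}, and let $\bx$ be permutation invariant. For all $s,\rho,m,k,\gamma$ and for either form of the hash,
\[
\Pr\bigl(H\text{ and }\yf\ne\yk\bigr)\ \le\ \Pr(H)\ \le\ \frac{\rho n}{m}.
\]
\end{theorem}

\begin{remark}
The failure probability is at most $\delta$ as soon as $m\ge\rho n/\delta$. The original requirement $\rho=\Omega(\log(1/\delta))$ is not needed.
\end{remark}

\begin{remark}\label{rem:rare}
The bound holds because $H$ is rare, and it would hold with any other classifier in place of \fnn. This is a property of the original hypothesis, which we have not changed. The information specific to \fnn{} is in Theorem~\ref{th:point} below.
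\end{remark}

\section{Scope of the Guarantee}\label{sec:scope}

\paragraph{Individual test points.}
The original proof establishes more than \eqref{eq:rs} along the way, and we now recover this as well. Fix a label $l$. Let $G_l$ be the set of points $\bx$ that have a point of $S^l$ within distance $\Delta_{\bx}/s$, and let
\[
U=\bigcup_{\bz\in S^{1-l}}F(\bz)
\]
be the set of units that fire on the competing class.

\begin{theorem}[Pointwise and per-class bounds]\label{th:point}
Consider the threshold hash with $\gamma=0$.
\begin{enumerate}
\item[(a)] For every fixed $\bx\in G_l$ with $Q(F(\bx)\cap U)\le p/4$, we have $\Pr_{\bM}(\yf\ne l)\le e^{-\rho/24}$.
\item[(b)] Let $\bx$ be permutation invariant, and let \eqref{eq:exact} hold on $S^{1-l}$ and almost surely for $\bx$. Then
\[
\Pr(\bx\in G_l\text{ and }\yf\ne l)\le \frac{4\rho\,|S^{1-l}|}{m}+e^{-\rho/24}.
\]
\end{enumerate}
\end{theorem}

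\begin{remark}
In place of the condition in (a), \citet{rs22} use the stronger condition $\sum_{\bz\in S^{1-l}}Q(F(\bx)\cap F(\bz))\le p/4$, and their exponential term is $e^{-\rho/150}+e^{-\rho/96}$. Part (b) places no limit on $|S^l|$, so it can be informative even when $\bx\in G_l$ is certain.
\end{remark}

\begin{cor}[Second proof of \eqref{eq:rs}]\label{co:second}
If the assumptions of Theorem~\ref{th:point}(b) hold for both labels, then $\Pr(H\text{ and }\yf\ne\yk)\le4\rho n/m+2e^{-\rho/24}$.
\end{cor}

\paragraph{Stronger readings.}
The hash cannot distinguish a point from its translates along the all-ones vector, whereas \knnc{} can. This limits what any agreement theorem can say.

\begin{prop}\label{pr:example}
Let $s=k=1$, $d\ge3$ and $\rho/m=2/d$, and let $n\le2d$ be a positive even integer. Fix $\gamma$ and either form of the hash. Each of the following holds for some training set of size $n$ and some permutation invariant $\bx$, with all fractiles at levels $p$ and $p/2$ exact.
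\begin{enumerate}
\item[(a)] $\Pr(H)=\rho n/(4m)$ and $\Pr(\yf\ne\yk\mid H)\ge1/2$.
\item[(b)] For any prescribed $c>0$, we always have $\|\bx-\bx_*\|_\infty\le\min\{\eta/2,c/s\}$, and yet $\Pr(\yf\ne\yk)\ge1/2$.
\end{enumerate}
\end{prop}

\begin{remark}
By (a), the failure probability in Theorem~\ref{th:main} can be at least $\rho n/(8m)$. Now take $n=2$ and let $d$ and $\rho$ grow, so that the right side of \eqref{eq:rs} tends to zero. By (a), that bound cannot hold conditionally on $H$. Hence it also cannot hold over $\bM$ alone for every $\bx$ satisfying $H$. By (b), the constant in the radius $O(1/s)$ must depend on the data.
\end{remark}

\section{Related work}\label{sec:related}

The threshold form of the hash, the gap $\Delta_{\bx}$ and the use of permutation invariance are due to \citet{dssn18}. Two of their results are quoted as Lemma~9 and Corollary~10 by \citet{rs22}. The first says that a point close to $\bx$ shares at least half of $F(\bx)$. The second says that a fixed point shares on average a fraction $p$ of $F(\bx)$ when $\bx$ is permutation invariant. Our Lemma~\ref{le:near} is a version of the first, and the averaging step in Theorem~\ref{th:point}(b) is a version of the second. We prove both and claim neither as new. Together with Markov's inequality, these two results already imply $\Pr(H)\le2\rho n/m$, but we have not seen this consequence stated. What is new here, to our knowledge, is the observation that it suffices to bound $\Pr(H)$, and the use of the most responsive unit to do so directly.

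\citet{sr21} treat the case $k=1$ by bounding expected novelty scores and applying concentration. \citet{rs22} extend that argument to general $k$, and we know of no other proof of their theorem. Our second proof keeps their division into a step over $\bx$ and a step over $\bM$. It replaces their separate estimates of the two scores by one application of the standard exponential moment method to the difference. The label swap in Proposition~\ref{pr:example} is the usual two-point argument for lower bounds. The translation invariance it uses is implicit in a footnote of the preprint of \citet{sr21}.

Other work studies expand-and-sparsify representations of data on the sphere, for function approximation \citep{dt20}, classification \citep{s24}, and density and mode estimation \citep{st26}. In particular, \citet{s24} proves consistency and minimax rates for classifiers built on such representations. These results concern different projections and estimators, and do not give \eqref{eq:rs}.

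\section{Limitations \& Future Work}\label{sec:limit}

When $m\ge\rho n/\delta$, the hypothesis $H$ covers at most a fraction $\delta$ of the test distribution. So \eqref{eq:rs} alone cannot transfer the risk guarantees of \knnc{} to \fnn, however it is proved. This has no bearing on the federated training results or the experiments of \citet{rs22}. Theorem~\ref{th:point}(a) makes no distributional assumption, but like the original analysis it covers only the threshold hash with $\gamma=0$. It would be useful to identify natural data distributions for which its conditions hold at most test points, and to extend it to $\gamma>0$.

\begin{thebibliography}{9}

\bibitem[Dasgupta et~al.(2018)]{dssn18}
S.~Dasgupta, T.~C. Sheehan, C.~F. Stevens and S.~Navlakha.
A neural data structure for novelty detection.
\emph{PNAS}, 115(51):13093--13098, 2018.

\bibitem[Dasgupta et~al.(2017)]{dsn17}
S.~Dasgupta, C.~F. Stevens and S.~Navlakha.
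A neural algorithm for a fundamental computing problem.
\emph{Science}, 358(6364):793--796, 2017.

\bibitem[Dasgupta and Tosh(2020)]{dt20}
S.~Dasgupta and C.~Tosh.
Expressivity of expand-and-sparsify representations.
arXiv:2006.03741, 2020.

\bibitem[Ram and Sinha(2022)]{rs22}
P.~Ram and K.~Sinha.
Federated nearest neighbor classification with a colony of fruit-flies.
\emph{Proc.\ AAAI}, 36(7):8036--8044, 2022.
Numbering follows the version with supplement, arXiv:2112.07157.

\bibitem[Sinha(2024)]{s24}
K.~Sinha.
Non-parametric classification via expand-and-sparsify representation.
\emph{Advances in Neural Information Processing Systems}, 37, 2024.

\bibitem[Sinha and Ram(2021)]{sr21}
K.~Sinha and P.~Ram.
Fruit-fly inspired neighborhood encoding for classification.
\emph{Proc.\ KDD}, 1470--1480, 2021.
Preprint: Neural neighborhood encoding for classification, arXiv:2008.08685.

\bibitem[Sinha and Tosh(2026)]{st26}
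K.~Sinha and C.~Tosh.
Optimal rates for density and mode estimation with expand-and-sparsify representations.
arXiv:2602.06175, 2026.

\end{thebibliography}

\appendix

\section{Analysis for \S\ref{sec:flynn}}\label{app:main}

\subsection{Preliminaries}

\begin{lemma}\label{le:near}
If $\|\bx-\bz\|_\infty\le\Delta_{\bx}/s$, then every $\theta\in\Theta$ with $\theta^\top\bx\ge\tau_{\bx}(p/2)$ lies in $F(\bz)$.
\end{lemma}

\begin{proof}
Replacing $\bx$ by $\bz$ changes every sum of $s$ coordinates, and hence every fractile of these sums, by at most $\Delta_{\bx}$. Therefore
\[
\theta^\top\bz\ \ge\ \tau_{\bx}(p/2)-\Delta_{\bx}\ =\ \tau_{\bx}(p)+\Delta_{\bx}\ \ge\ \tau_{\bz}(p).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Let $\theta^*$ maximize $\theta^\top\bx$ over $\Theta$, with ties broken uniformly at random. Since $\bx$ is permutation invariant, so is $\theta^*$. Any two elements of $\Theta$ differ by a permutation, so $\theta^*$ has distribution $Q$. By maximality, $(\theta^*)^\top\bx\ge\tau_{\bx}(p/2)$. On $H$, Lemma~\ref{le:near} therefore gives $\theta^*\in F(\bx_*)$. As $\bx_*$ is a training point, \eqref{eq:exact} yields
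\[
\Pr\bigl(H\text{ and }\yf\ne\yk\bigr)\le\Pr(H)\le\sum_{\bz\in S}\Pr\bigl(\theta^*\in F(\bz)\bigr)=\frac{\rho n}{m}.\qedhere
\]
\end{proof}

\begin{remark}
If $H$ requires $\|\bx-\bx_*\|_\infty<\Delta_{\bx}/s$ strictly, then \eqref{eq:exact} can be dropped. The proof of Lemma~\ref{le:near} then gives $\theta^\top\bz>\tau_{\bz}(p)$, and $Q(\theta^\top\bz>\tau_{\bz}(p))<p$ for every $\bz$ by the definition of the fractile.
\end{remark}

\section{Analyses for \S\ref{sec:scope}}\label{app:scope}

\subsection{Proof of Theorem~\ref{th:point}}

\begin{proof}
(a) Let $a_j$ be the indicator of $\theta_j^\top\bx\ge\tau_{\bx}(p/2)$, and let $b_j$ be the indicator of $\theta_j\in F(\bx)\cap U$. The pairs $(a_j,b_j)$ are independent, with $\E a_j\ge p/2$ and $\E b_j\le p/4$.

\fnn{} selects a class whose filter vanishes on the largest number of active bits of $h(\bx)$. For class $1-l$ this number is $\sum_jb_j$. For class $l$ it is at least $\sum_ja_j$: if $a_j=1$, then bit $j$ is active for $\bx$ and, by Lemma~\ref{le:near}, for a point of $S^l$. So $\yf\ne l$ forces $\prod_j(3/2)^{b_j-a_j}\ge1$. For the four pairs $a,b\in\{0,1\}$ we have $(3/2)^{b-a}\le1+b/2-a/3$. Hence
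\[
\Pr\nolimits_{\bM}(\yf\ne l)\le\prod_{j=1}^m\E\bigl[(3/2)^{b_j-a_j}\bigr]\le\Bigl(1+\frac p8-\frac p6\Bigr)^m\le e^{-\rho/24}.
\]

(b) Permuting the coordinates of $\bx$ does not change $\tau_{\bx}(p)$, so $\Pr_{\bx}(\theta\in F(\bx))$ is the same for all $\theta\in\Theta$. Its average over $\theta$ is $p$ by \eqref{eq:exact}, so it always equals $p$. Thus
\[
\E_{\bx}\,Q(F(\bx)\cap U)=p\,Q(U)\le p^2|S^{1-l}|.
\]
By Markov's inequality, $Q(F(\bx)\cap U)>p/4$ has probability at most $4p|S^{1-l}|$. Part (a) applies to every other $\bx\in G_l$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:second}}

\begin{proof}
The label $\yk$ receives at least $\lceil k/2\rceil$ votes, and only $\lceil k/2\rceil-1$ of the $k$ neighbors come after $\bx_*$. So some point with this label is no farther from $\bx$ than $\bx_*$ is. Hence $H$ and $\yk=l$ together imply $\bx\in G_l$. Add the bounds of Theorem~\ref{th:point}(b) for $l=0,1$.
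\end{proof}

\subsection{Proof of Proposition~\ref{pr:example}}

\begin{proof}
Let $\bx$ be a uniformly random permutation of $\bm v=(3,1,0,\dots,0)$. Let $V$ consist of $n/2$ distinct cyclic shifts of $\bm v$, and let $V'=\{\bz+10\cdot\bm1:\bz\in V\}$. Give one label to $V$ and the other to $V'$. There are two ways to do this. Since $s=1$ and $p=2/d$, the fractiles of each of these points at levels $p/2$ and $p$ are its largest and second largest coordinates. Both are exact, and $\Delta_{\bx}=1$.

The point $\bx$ is within distance $3$ of every point of $V$ and at distance at least $7$ from $V'$. Also $\eta\ge7$. So $\bx_*\in V$ and $\|\bx-\bx_*\|_\infty\le3<\eta/2$, and $\yk$ is the label of $V$. Swapping the labels therefore flips $\yk$.

Adding $10\cdot\bm1$ to a point raises all its projections equally, which preserves its hash. So $\bw_0=\bw_1$, and swapping the labels leaves \fnn{} unchanged. Consequently, given any event of positive probability determined by $\bx$, the conditional probabilities of $\yf\ne\yk$ under the two labelings sum to $1$. One of them is at least $1/2$.

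For (a), apply this to $H$. Under either labeling, $H$ occurs exactly when $\bx$ has its entry $3$ in the same position as some point of $V$. This has probability $n/(2d)=\rho n/(4m)$. For (b), apply it to the sure event, and multiply all points by $c/3$. The scaling preserves the hashes and the order of the neighbors, and gives $\|\bx-\bx_*\|_\infty\le\min\{\eta/2,c\}$.
\end{proof}

\end{document}
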